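# Facet coefficients of integer and mixed-integer hulls

Claude

*Autonomous unpublished manuscript*

Cook, Gerards, Schrijver and Tardos proved that the integer hull of an integral system in $n$ variables, whose matrix has subdeterminants at most $\Delta$, can be described with coefficients at most $n^{2n}\Delta^n$. They gave a bound of the same form for mixed-integer hulls. We show that the exponent of $\Delta$ cannot be lowered by more than $\log_2 n+3$, and that no bound $n^{\alpha n}\Delta^{O(n)}$ with $\alpha<1/2$ holds. For integral systems with $k$ integer variables we prove the bound $q^{O(n)}\Delta^{O(q)}$, where $q=\min\{2^k,n\}$. It is optimal, up to the constants in the exponents, whenever $n\ge13$, $k\ge2$ and $\Delta\ge\log_2 q$. Two integer variables and $\Delta=2$ can already force exponentially large coefficients, while with one integer variable the coefficients are polynomial in $n$ and $\Delta$.

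*Key words:* Integer Hull, Mixed-Integer Programming, Facet Complexity, Subdeterminants.

## 1. Introduction

If a linear system has small subdeterminants, how large can the coefficients in a description of its integer hull be forced to be? Wolsey [17] showed that one finite set of normals serves for all right-hand sides, and Karp and Papadimitriou [11] showed that coefficients of polynomial encoding length suffice. Cook, Gerards, Schrijver and Tardos [5] bounded the coefficients in terms of the dimension and the subdeterminants alone.

To state their result, let $A$, $B$ and $b$ be integral, where $A$ has $k$ columns and $B$ has $n-k$ columns, and put
$$R=\operatorname{conv}\{(x,y): Ax+By\le b,\ x\text{ integral}\}. \tag{1}$$
Let $\mu(n,k,\Delta)$ be the least number $\mu$ with the following property: whenever $R\neq\emptyset$ and all subdeterminants of $(A|B)$ are at most $\Delta$ in absolute value, $R=\{z: Mz\le d\}$ for some vector $d$ and some integral matrix $M$ with entries at most $\mu$ in absolute value. Theorem 7 of [5] and the remark following it give
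$$\mu(n,n,\Delta)\le n^{2n}\Delta^n,\qquad \mu(n,k,\Delta)\le n^{2n}\Delta^{3n}. \tag{2}$$
The first bound is still the one quoted in recent work, for example by Eisenbrand and Rothvoss [7]. We know of no published lower bound of comparable order in terms of $n$ and $\Delta$. The second bound does not depend on $k$. Paat, Weismantel and Weltge [12] showed that $n$ can be replaced by $k$ in the proximity theorem of [5], and one may ask whether the same is true here.

We first show (Theorem 1) that the exponent of $\Delta$ must grow exponentially with $k$ until it is almost $n$. Next (Theorem 6), we show that $\mu(n,2,2)$ is exponential in $n$, so no bound in $k$ and $\Delta$ alone exists. The same method (Theorem 7) gives coefficients $n^{(1/2-o(1))n}$ when $k$ and $\Delta$ are only logarithmic in $n$. We then prove an upper bound (Theorem 10) that improves on [5] whenever $2^k\le n/4$. Together these results give (Theorem 11)
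$$\log\mu(n,k,\Delta)=\Theta(n\log q+q\log\Delta),\qquad q=\min\{2^k,n\}, \tag{3}$$
with absolute constants, for all $n\ge13$, $k\ge2$ and $\Delta\ge\log q$. When $\Delta$ is much smaller than $\log q$, a gap remains in the first term.

Throughout, $n$, $k$ and $\Delta$ are positive integers with $k\le n$, and logarithms are to base 2. The $j$th unit vector is $e_j$. For a nonempty polyhedron $F$, we write $\operatorname{dir}F$ for the linear span of $F-F$. A *difference matrix* is a $\{0,\pm1\}$-matrix with at most one $1$ and at most one $-1$ in each row. Such a matrix is totally unimodular.

The standard facts on polyhedra that we use, including the fact that (1) is a rational polyhedron, can be found in Schrijver [15].

## 2. Systems with large facet coefficients

Each example below names a few variables that must be integral, and remains valid if any further variables are required to be integral as well. We can also add new variables subject only to $0\le z\le1$, without changing the largest subdeterminant. So an example with at most $n$ variables, of which at most $k$ are named, bounds $\mu(n,k,\Delta)$ from below.

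Our first example concerns the exponent of $\Delta$.

**Theorem 1.** *Let $r\ge1$ and $1\le p\le2^r$ be integers. If $k\ge r+1$ and $n\ge p+r+1$, then*
$$\mu(n,k,\Delta)\ge\Big(\frac{\Delta}{3\cdot4^r}\Big)^{p-1}.$$

**Proof.** Let $U=\lfloor\Delta/(3\cdot4^r)\rfloor$. Since $\mu\ge1$, we may assume that $U\ge1$. The variables are $x_1,\dots,x_r$, $w$ and $y_0,\dots,y_{p-1}$, with $x$ and $w$ integral. Write $\langle x\rangle=\sum_i2^{i-1}x_i$, and let $x^j\in\{0,1\}^r$ be the vector with $\langle x^j\rangle=j$. Consider the system
$$\begin{aligned}
&0\le x_i\le1,\qquad 0\le w\le1,\qquad -U\le y_j\le w,\\
&y_j\le x_i\quad\text{if }x^j_i=1,\qquad y_j\le1-x_i\quad\text{if }x^j_i=0,\\
&\textstyle\sum_jy_j+U\big(\langle x\rangle+2^r(w-1)\big)\le1.
\end{aligned} \tag{4}$$

Let $T$ be its matrix without the last row. If we introduce columns $\bar x_i$ and replace each row $y_j+x_i$ by $y_j-\bar x_i$, we obtain a difference matrix. Column $x_i$ of $T$ is the difference of two columns of that matrix. By multilinearity, the subdeterminants of $T$ are at most $2^r$ in absolute value. The last row of (4) has $l_1$-norm at most $3\cdot2^rU$. Expansion along that row bounds all subdeterminants of the full matrix by $3\cdot4^rU\le\Delta$.

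Put $v_j=(U+1)^j$. We claim that
$$\textstyle\sum_jv_jy_j\le w \tag{5}$$
holds for each solution of (4) with $x$ and $w$ integral. If $w=0$ or $\langle x\rangle\ge p$, then $y\le0$ and (5) is clear. So let $w=1$ and $\langle x\rangle=l<p$, and put $\varepsilon=e_l-y$. Then $\varepsilon\ge0$, and $\varepsilon_j\le U$ for $j<l$. The last row of (4) gives $\sum_j\varepsilon_j\ge Ul$, that is, $\sum_{j\ge l}\varepsilon_j\ge\sum_{j<l}(U-\varepsilon_j)$. As $v$ is increasing,
$$\sum_jv_j\varepsilon_j\ge\sum_{j<l}v_j\varepsilon_j+v_l\sum_{j<l}(U-\varepsilon_j)\ge U\sum_{j<l}v_j=v_l-1.$$
Hence $vy=v_l-v\varepsilon\le1$, which proves the claim.

The following integral solutions $(x,w,y)$ of (4) satisfy (5) with equality:
$$(x,0,0)\quad(x\in\{0,1\}^r),\qquad\Big(x^l,\ 1,\ e_l-U\sum_{j<l}e_j\Big)\quad(0\le l<p).$$
The $y$-parts of the last $p$ points are linearly independent, so all these points span an affine space of dimension $r+p$. The solution $(0,0,-e_0)$ satisfies (5) strictly. Thus the hull is full-dimensional and (5) defines a facet. Since $v_0=1$, each integral normal of this facet has an entry of absolute value at least $(U+1)^{p-1}$. □

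Selecting among $2^r$ alternatives by $r$ binary variables is a standard device (see Vielma and Nemhauser [16]). Geometric coefficients like those in (5) are familiar from superincreasing knapsack sets (see Gupte [8]), where the defining constraint already has exponentially large entries. In (4) the subdeterminants are only linear in $U$.

For $k\ge2$ and $n\ge2^{k-1}+k$, Theorem 1 shows that the exponent of $\Delta$ is at least $2^{k-1}-1$. Taking instead $r=\lceil\log n\rceil$ and $p=n-r-1$, we find that the exponent $n$ in (2) is nearly exact.

**Corollary 2.** *If $n\ge4$ and $k\ge\lceil\log n\rceil+1$, and in particular if $k=n\ge 4$, then*
$$\mu(n,k,\Delta)\ge\Big(\frac{\Delta}{12n^2}\Big)^{n-\lceil\log n\rceil-2}.\qquad\square$$

In the remaining examples it is easier to exhibit a face than a facet. The next observation shows that this is enough.

**Lemma 3.** *Let $F$ be a nonempty face of a polyhedron $R$ in variables $(\xi,y)$. Suppose that $\{y:(0,y)\in\operatorname{dir}F\}=v^\perp$ for some $v\ne0$. Then every linear system defining $R$ has a row whose $y$-part is a nonzero multiple of $v$.*

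**Proof.** The rows that are tight on all of $F$ span $(\operatorname{dir}F)^\perp$. Their $y$-parts are orthogonal to $v^\perp$, so they are multiples of $v$. If all were zero, then $(0,v)$ would lie in $\operatorname{dir}F$. □

By (2) and Hadamard's inequality, a matrix with entries at most $S$ in absolute value has integer hulls that can be described with coefficients of $O(n^2\log(nS))$ bits. This is a quantitative form of the theorem of Karp and Papadimitriou [11]. A second consequence of our example is that it has the right order for $S\ge n$.

**Corollary 4.** *For each integer $S\ge2$ there are integral systems in $n$ variables, with all matrix and right-hand-side entries at most $S$ in absolute value, such that each integral matrix describing the integer hull has an entry of absolute value at least $S^{(1/8-o(1))n^2}$. Here $o(1)\to0$ as $n\to\infty$, independently of $S$.*

**Proof.** Take $U=S^\ell$ in (4). Add variables $\alpha_0,\dots,\alpha_\ell$ and $\beta_0,\dots,\beta_{r+\ell}$, with the equations
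$$\begin{aligned}
&\alpha_0=1,&&\alpha_i=S\alpha_{i-1}\quad(1\le i\le\ell),\\
&\beta_0=w-1,&&\beta_i=2\beta_{i-1}+x_{r+1-i}\quad(1\le i\le r),\qquad\beta_{r+i}=S\beta_{r+i-1}\quad(1\le i\le\ell).
\end{aligned}$$
The rows of (4) involving $U$ can now be written as $-\alpha_\ell\le y_j$ and $\sum_jy_j+\beta_{r+\ell}\le1$. The new variables are integral affine functions of $x$ and $w$. So Lemma 3 applies to the face defined by (5), and gives an entry of absolute value at least $S^{\ell(p-1)}$. There are $p+2\ell+2r+3$ variables. Choose $r=\lceil\log n\rceil$, $p=\lfloor n/2\rfloor$ and $\ell=\lfloor(n-p-2r-3)/2\rfloor$. □

We turn to small $\Delta$. The plan is to take a system of $0/1$ equations whose solutions must be large, and to distribute its equations among a few values of the integer variables.

A *schedule with $p$ phases* consists of a nonzero rational vector $v=(v_1,\dots,v_N)$ and families $\mathcal C_1,\dots,\mathcal C_p$ of nonempty subsets of $\{1,\dots,N\}$, called *cells*. Call $(j,l)$ an *arc* if $v_j\ge0>v_l$ and some cell, of any family, contains both $j$ and $l$. We require:

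(a) the incidence vectors of all the cells span $v^\perp$;

(b) the cells of each family are pairwise disjoint, and can be ordered so that no arc leads from one of them to an earlier one.

Let $Z_\sigma$ be the set of elements in no cell of $\mathcal C_\sigma$. Choose distinct subsets $K_1,\dots,K_p$ of $\{1,\dots,r\}$, all of the same size $h$. Consider the following system in the $r+2p+N$ variables $s_i$, $t_\sigma$, $t'_\sigma$, $y_j$:
$$\begin{aligned}
&0\le s,t,t',y\le1,&&y_j\le y_l\quad((j,l)\text{ an arc}),\\
&t_\sigma\le s_i\quad(i\in K_\sigma),&&s_i\le t'_\sigma\quad(i\notin K_\sigma),\\
&t_\sigma\le y_l\quad(l\in Z_\sigma,\ v_l<0),\qquad&&y_j\le t'_\sigma\quad(j\in Z_\sigma,\ v_j\ge0).
\end{aligned} \tag{6}$$
Its matrix is a difference matrix.

**Lemma 5.** *Let $W$ be a set of solutions of (6) whose convex hull is a polyhedron. Suppose that*

(i) *the function $\sum_is_i-h$ does not take both signs on $W$, and $s$ is integral at each point of $W$ where it vanishes, and*

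(ii) *$W$ contains every integral solution of (6) with $\sum_is_i=h$.*

*Then every linear system defining $\operatorname{conv}W$ has a row whose $y$-part is a nonzero multiple of $v$.*

**Proof.** We pass to a face three times. Let $W_1$ consist of the points of $W$ with $\sum_is_i=h$. By (i), $\operatorname{conv}W_1$ is a face of $\operatorname{conv}W$, and at each point of $W_1$ the vector $s$ is the incidence vector of an $h$-set $K$. If $K_\tau\ne K$, then neither set contains the other, so $t_\tau=0$ and $t'_\tau=1$. Therefore
$$\textstyle\sum_\tau(t_\tau+1-t'_\tau)\le2$$
holds on $W_1$. Let $W_2$ consist of the points of $W_1$ that give equality. At each of them there is a $\sigma$ with
$$K=K_\sigma,\qquad t=e_\sigma,\qquad t'=\mathbf 1-e_\sigma. \tag{7}$$
The last line of (6) then forces, for $j\in Z_\sigma$,
$$y_j=0\ \text{ if }v_j\ge0,\qquad y_j=1\ \text{ if }v_j<0. \tag{8}$$

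Let $C\in\mathcal C_\sigma$. By the arc constraints, there is a number $\theta$ with $y_j\le\theta$ for all $j\in C$ with $v_j\ge0$, and $y_j\ge\theta$ for all other $j\in C$. By (a), $\sum_{j\in C}v_j=0$. Hence
$$\sum_{j\in C}v_jy_j=\sum_{j\in C}v_j(y_j-\theta)\le0.$$
Put $\gamma_\tau=\sum\{v_j:j\in Z_\tau,\ v_j<0\}$. Summing over the cells of $\mathcal C_\sigma$ and using (8), we see that
$$vy\le\textstyle\sum_\tau\gamma_\tau t_\tau \tag{9}$$
holds on $W_2$. Let $F$ be the face of $\operatorname{conv}W_2$ on which (9) is tight. It is also a face of $\operatorname{conv}W$.

Fix $\sigma$, and order the cells of $\mathcal C_\sigma$ as $C_1,\dots,C_g$ according to (b). For $0\le i\le g$, let $y^i$ be $0$ on $C_1,\dots,C_i$, be $1$ on $C_{i+1},\dots,C_g$, and satisfy (8). Together with (7), this is an integral solution of (6). Indeed, an arc constraint with an end in $Z_\sigma$ holds by (8), and the other arc constraints hold by (b). This solution lies in $W$ by (ii), and it makes (9) tight. So it lies in $F$.

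The difference $y^{i-1}-y^i$ is the incidence vector of $C_i$. By (a), $(0,y)\in\operatorname{dir}F$ for every $y\in v^\perp$. Conversely, $(0,y)\in\operatorname{dir}F$ implies $vy=0$, since (9) is tight on $F$. Now apply Lemma 3. □

Placing one polytope over each vertex of a simplex, as in (7), is the familiar Cayley embedding. The point of (6) is that it achieves this with very small subdeterminants. Three phases already give exponential growth.

**Theorem 6.** *If $n\ge13$ and $k\ge2$, then $\mu(n,k,2)\ge2^{\lfloor(n-10)/3\rfloor}$.*

**Proof.** Let $\ell=\lfloor(n-10)/3\rfloor$. Take elements $a_0,\dots,a_\ell$ and $c_i,c'_i$ for $0\le i<\ell$. Let $v$ have the value $2^i$ at $a_i$ and $-2^i$ at $c_i$ and $c'_i$. The three families consist, respectively, of the cells
$$\{a_i,c_i\},\qquad\{a_i,c'_i\},\qquad\{a_{i+1},c_i,c'_i\}\qquad(0\le i<\ell).$$
The vectors that sum to zero on every cell are precisely the multiples of $v$, so (a) holds. The arcs lead from $a_i$ and $a_{i+1}$ to $c_i$ and $c'_i$. So (b) holds if the first two families are ordered by decreasing $i$ and the third by increasing $i$.

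Form (6) with $r=3$, $h=1$ and $K_\sigma=\{\sigma\}$. It has $3\ell+10$ variables. Add the rows
$$s_1+s_2\le1,\qquad s_1+s_3\le1,\qquad s_2+s_3\le1, \tag{10}$$
and require $s_1$ and $s_2$ to be integral. Then $s$ is $e_1$, $e_2$ or $\lambda e_3$ with $0\le\lambda\le1$. So the solutions satisfy the hypotheses of Lemma 5. A nonzero multiple of $v$ that is integral has an entry of absolute value at least $2^\ell$.

It remains to bound the subdeterminants. Each row has at most two nonzero entries, and they are $\pm1$. Expand a nonzero subdeterminant along rows and columns with one nonzero entry, for as long as possible. What remains is a possibly empty matrix with exactly two nonzero entries in each row and column. Up to permutations it is block diagonal, and each block corresponds to a cycle and has determinant $\pm2$. Each block contains a row of (10), since otherwise its row sums would all be zero. Any two rows of (10) have a variable in common, so there is at most one block. □

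For more phases we use the following theorem of Alon and Vu [1], which builds on a construction of Håstad [9]: *the largest absolute value of an entry of the inverse of a nonsingular $d\times d$ matrix with entries in $\{0,1\}$ is $d^{(1/2+o(1))d}$.*

**Theorem 7.** *There is a function $\epsilon$, with $\epsilon(r)\to0$ as $r\to\infty$, such that*
$$\mu(n,k,\Delta)\ge2^{(1/2-\epsilon(r))rn}$$
*for every positive integer $r\le\min\{k,\Delta,\log n\}$. In particular, $\mu(n,k,\Delta)\ge n^{(1/2-o(1))n}$ whenever $k$ and $\Delta$ are at least $\lfloor\log n\rfloor$.*

**Proof.** We may assume that $r$ is large. Put
$$h=\lfloor r/2\rfloor,\qquad d=\Big\lfloor\frac13\binom rh\Big\rfloor,\qquad\ell=\Big\lfloor\frac{n-r-1}{d}\Big\rfloor-6.$$
We have $d=\Theta(2^r/\sqrt r)$ and $n\ge2^r$. So $\log d=(1-o(1))r$ and $\ell d=(1-o(1))n$ as $r\to\infty$, uniformly in $n$. Choose a nonsingular $d\times d$ matrix $G$ with entries in $\{0,1\}$ such that $\Lambda=(G^{-1})_{11}$ satisfies $|\Lambda|\ge d^{(1/2-o(1))d}$. This is possible by [1], after permuting rows and columns.

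The elements of the schedule are $(0,1)$ and the pairs $(\beta,j)$ with $1\le\beta\le\ell$ and $1\le j\le d$. We call the first coordinate the level. For $1\le\beta\le\ell$ and $1\le i\le d$, the cell $C_{\beta,i}$ consists of all $(\beta,j)$ with $G_{ij}=1$, together with $(\beta-1,1)$ if $i=1$. A vector $v$ sums to zero on every cell if and only if
$$(v_{\beta,1},\dots,v_{\beta,d})^{\mathrm T}=-v_{\beta-1,1}\,G^{-1}e_1\qquad(1\le\beta\le\ell).$$
Let $v$ be the unique solution with $v_{0,1}=1$. Then (a) holds, and $v_{\ell,1}=(-\Lambda)^\ell$.

Form $3d$ families by grouping the cells $C_{\beta,i}$ according to $i$ and the residue of $\beta$ modulo 3. The ends of an arc differ in level by at most one. Elements of different cells of one family differ in level by at least two. So (b) holds.

Since $3d\le\binom rh$, we can form (6). It has $r+6d+\ell d+1\le n$ variables. Add the row $s_1+\dots+s_r\le h$, and require $s$ to be integral. Expansion along the added row bounds every subdeterminant by $r\le\Delta$. Lemma 5 now gives
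$$\log\mu(n,k,\Delta)\ge\ell\log|\Lambda|\ge(\tfrac12-o(1))\,\ell d\log d=(\tfrac12-o(1))\,rn.\qquad\square$$

With $k=n$ and $\Delta=\lfloor\log n\rfloor$, Theorem 7 rules out every bound $n^{\alpha n}\Delta^{O(n)}$ with $\alpha<1/2$. The theorem of Alon and Vu was already known to give facet coefficients $n^{(1/2-o(1))n}$ for $0/1$-polytopes (see Ziegler [18]), and Qu and Lee [13] obtain coefficients of that size for Minkowski sums of staircase simplices. Those results do not restrict the subdeterminants of a relaxation.

**Remarks.** (1) If only the $n\times n$ subdeterminants are restricted, then the value 2 suffices in Theorem 7. More precisely, there are pure integer systems with matrix entries in $\{0,\pm1,\pm2\}$ and all $n\times n$ subdeterminants in $\{0,\pm2\}$ whose integer hulls need coefficients $n^{(1/2-o(1))n}$.

To see this, use the same schedule with $d=\lfloor n/\log n\rfloor$ and $\ell=\lfloor(n-1)/d\rfloor-9$, and form (6) with $r=3d$ and $h=1$. Lemma 5 applies to the set $W$ of integral solutions with $\sum_is_i$ odd. Substitute $s_1=1+2u-s_2-\dots-s_r$. This affine change of variables leaves $y$ untouched and identifies $W$ with the set of all integral solutions of the new system. The new matrix is a difference matrix multiplied by a square matrix of determinant 2. Its entries are as stated, since no row of (6) contains two of the $s_i$.

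The connection between such bimodular matrices and parity constraints is well known (see Artmann, Weismantel and Zenklusen [2]). Cevallos, Weltge and Zenklusen [4] proved lower bounds on the size of formulations of bimodular integer hulls.

(2) Hildebrand, Oertel and Weismantel [10] showed that one integer variable and $\Delta=2$ can produce exponentially many facets. The coefficients, however, stay small, so the condition $k\ge2$ in Theorem 6 is needed. This follows by the disjunctive method of Balas [3].

**Proposition.** $\mu(n,1,\Delta)\le n^3\Delta^6$.

**Proof.** Write $Q(d)=\{y:By\le d\}$ and $Q_x=Q(b-Ax)$. The integers $x$ with $Q_x\ne\emptyset$ form an interval $X$. By Cramer's rule, the cone $\{(u,u')\ge0:uB=u'B\}$ has integral generators with at most $n$ nonzero entries, each at most $\Delta$. Let $V$ be the set of the corresponding vectors $uB$. Then $\|v\|_1\le n^2\Delta^2$ for $v\in V$. By Farkas' lemma, each nonempty sum $Q(d)+Q(d')$ is defined by inequalities with normals in $V$.

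For $v\in V$, the function $f_v(x)=\max\{vy:y\in Q_x\}$ is finite and concave on $X$. So, if $j$ and $j+1$ belong to $X$, the inequality
$$vy\le f_v(j)+(x-j)\big(f_v(j+1)-f_v(j)\big) \tag{11}$$
is valid for $R$. These inequalities, the original system and the bounds $\inf X\le x\le\sup X$ define $R$. Indeed, let $(x,y)$ satisfy them all. If $x$ is integral, then $(x,y)\in R$. If $x=j+\lambda$ with $0<\lambda<1$, then (11) gives $y\in(1-\lambda)Q_j+\lambda Q_{j+1}$, so again $(x,y)\in R$.

By [5, Theorem 5(i)], if the right-hand side of a linear program with matrix $B$ changes by at most $\eta$ in each entry, and both programs have optima, then they have optimal solutions at $l_\infty$-distance at most $n\Delta\eta$. Here $\eta\le\Delta$, so $|f_v(j+1)-f_v(j)|\le n^3\Delta^4$. Each $f_v(j)$ has denominator at most $\Delta$. Clearing denominators in (11) gives the result. □

## 3. The order of the largest coefficient

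Our examples use at most $2^k$ values of the integer variables. A face of (1) may contain points with many more such values. We show that its affine hull is nevertheless determined by $O(2^k)$ of them.

Let $R$ be as in (1), with all subdeterminants of $(A|B)$ at most $\Delta$ in absolute value, and let $F$ be a nonempty face of $R$. For integral $x$, let $F_x$ be the set of points of $F$ whose first $k$ coordinates are $x$. Put
$$X=\{x\in\mathbb Z^k:F_x\ne\emptyset\},\qquad L_x=\operatorname{dir}F_x,\qquad L=\sum_{x\in X}L_x.$$
Then $F$ is the convex hull of the sets $F_x$, and $F_x$ is a face of $\{x\}\times\{y:By\le b-Ax\}$. The following lemma rests on the midpoint argument familiar from Doignon's theorem [6].

**Lemma 8.** (i) *$L$ is the sum of at most $2^k$ of the spaces $L_x$.*

(ii) $\dim F-\dim L\le2^k-1$.

**Proof.** Suppose that $x,x'\in X$ are congruent modulo 2, and let $x''=(x+x')/2$. Then $x''$ is integral and $F_{x''}\supseteq(F_x+F_{x'})/2$. So $x''\in X$ and $L_{x''}\supseteq L_x+L_{x'}$. If $L_x$ and $L_{x'}$ are both maximal under inclusion among these spaces, it follows that they are equal. Thus there are at most $2^k$ maximal spaces. Their sum is $L$, which proves (i).

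For (ii), let $d=\dim F-\dim L$. Choose points $z^i\in F_{x^i}$, with $x^i\in X$ for $0\le i\le d$, that are affinely independent modulo $L$. Among all such choices, minimize the integer $\sum_i\|x^i\|_2^2$. The $x^i$ are distinct, since two points of one $F_x$ are equal modulo $L$.

Suppose that $x^i\equiv x^j\pmod2$ with $i\ne j$ and $\|x^i\|_2\ge\|x^j\|_2$. Replacing $z^i$ by $(z^i+z^j)/2$ preserves affine independence modulo $L$ and strictly decreases the sum, a contradiction. So the $x^i$ lie in distinct classes modulo 2, and $d+1\le2^k$. □

The directions outside $L$ can be chosen short. Here we follow the decomposition used for Theorem 6 of [5].

**Lemma 9.** *The space $\operatorname{dir}F$ is spanned by $L$ together with integral vectors of $l_\infty$-norm at most $n\Delta^3$.*

**Proof.** Each $F_x$ with $x\in X$ contains a minimal face of $\{x\}\times\{y:By\le b-Ax\}$. As $b-Ax$ is integral, Cramer's rule gives a point $z_x\in F_x$ and a positive integer $\delta_x\le\Delta$ with $\delta_xz_x$ integral. The space $\operatorname{dir}F$ is spanned by $L$ and the differences of these points.

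Fix $z=z_x$ and $z'=z_{x'}$. Consider the cone of vectors $g$ such that, for each row $a$ of $(A|B)$, we have $ag\ge0$ if $a(z'-z)\ge0$ and $ag\le0$ otherwise. It is generated by integral vectors of $l_\infty$-norm at most $\Delta$. By Carathéodory's theorem, $z'-z=\sum_i\lambda_ig^i$ for at most $n$ such vectors, with $\lambda_i\ge0$. By the choice of signs, each point $z+\sum_i\nu_ig^i$ with $0\le\nu_i\le\lambda_i$ satisfies the linear system in (1).

If $\lambda_i\ge1$, then $z+g^i$ and $z'-g^i$ are mixed-integer solutions whose midpoint $(z+z')/2$ lies in $F$. So both lie in $F$, and $g^i\in\operatorname{dir}F$. Consequently
$$g=z'-z-\sum_i\lfloor\lambda_i\rfloor g^i$$
lies in $\operatorname{dir}F$ as well. Moreover, $\|g\|_\infty\le n\Delta$ and $\delta_x\delta_{x'}g$ is integral. Thus $z'-z$ is a linear combination of vectors of the required kind. □

To combine the two lemmas we use the *height* $H(V)$ of a rational subspace $V\subseteq\mathbb R^n$. This is the determinant of the lattice $V\cap\mathbb Z^n$, with $H(\{0\})=1$. We need two standard facts (see Schmidt [14]): $H(V)=H(V^\perp)$, and $H(V\oplus V')\le H(V)H(V')$. In particular, the height of a hyperplane is the Euclidean length of its primitive integral normal.

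If $V$ has dimension $d$ and is the kernel of an integral matrix with subdeterminants at most $\Delta$ in absolute value, then
$$H(V)\le\Delta\binom nd^{1/2}. \tag{12}$$
This follows by applying the Cauchy–Binet formula to $n-d$ independent rows of the matrix.

**Theorem 10.** *Let $q=\min\{2^k,n\}$. Then*
$$\mu(n,k,\Delta)\le(eq)^{n/2}\,n^{3q/2}\,\Delta^{4q}\le(eq)^{2n}\Delta^{4q}.$$

**Proof.** The second inequality holds because $(n/q)^q\le e^n$, and hence $n^q\le(eq)^n$. For the first, we begin by bounding $H(\operatorname{dir}F)$ for an arbitrary nonempty face $F$ of $R$.

Take at most $2^k$ spaces $L_x$ with sum $L$, as in Lemma 8(i). For each of them, choose a set of coordinates onto which it projects isomorphically, and take the basis of $L_x$ that projects to the unit vectors. Any subset of this basis spans a space obtained from $L_x$ by setting some coordinates equal to zero. From the union of these bases, select a basis of $L$. This writes $L$ as a direct sum of at most $q$ nonzero spaces $V_i$. Each $V_i$ is the kernel of a matrix formed from rows of $(A|B)$ and unit rows, and such a matrix has subdeterminants at most $\Delta$ in absolute value.

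Let $d_i=\dim V_i$, so that $\sum_id_i\le n$. By the binomial theorem,
$$\binom n{d_i}\le q^{d_i}(1+1/q)^n\le q^{d_i}e^{n/q}.$$
Multiplying the bounds (12), we obtain $H(L)\le\Delta^q(eq)^{n/2}$. By Lemmas 8(ii) and 9, $\operatorname{dir}F$ is the direct sum of $L$ and at most $q$ lines, each of height at most $n^{3/2}\Delta^3$. Hence
$$H(\operatorname{dir}F)\le(eq)^{n/2}n^{3q/2}\Delta^{4q}. \tag{13}$$

Now choose unit vectors $e_j$, $j\in J$, that span a complement $E$ of $\operatorname{dir}R$. Consider the hyperplanes
$$\operatorname{dir}R\oplus\operatorname{span}\{e_i:i\in J,\ i\ne j\}\quad(j\in J),\qquad\operatorname{dir}F\oplus E\quad(F\text{ a facet of }R).$$
Coordinate subspaces have height 1, so all these hyperplanes satisfy the bound in (13). The primitive normals of the first kind span $(\operatorname{dir}R)^\perp$, and so give equations for the affine hull of $R$. A primitive normal of the second kind is constant on $F$ but not on $R$. With a suitable sign it therefore gives an inequality defining $F$. These equations and inequalities describe $R$. □

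We can now put the upper and lower bounds together.

**Theorem 11.** *There are absolute constants $c,C>0$ such that, for $n\ge13$, $2\le k\le n$, $\Delta\ge2$ and $q=\min\{2^k,n\}$,*
$$c\,\big(n\min\{\log q,\Delta\}+q\log\Delta\big)\le\log\mu(n,k,\Delta)\le C\,\big(n\log q+q\log\Delta\big).$$
*In particular, (3) holds if also $\Delta\ge\log q$.*

**Proof.** The upper bound follows from Theorem 10. For the lower bound, write $\mu=\mu(n,k,\Delta)$ and $\rho=\min\{\log q,\Delta\}=\min\{k,\log n,\Delta\}$. It suffices to bound $\log\mu$ below by a constant multiple of each of $\rho n$ and $q\log\Delta$.

Fix an integer $r_0\ge2$ such that $\epsilon(r)\le1/4$ for all $r\ge r_0$. If $\rho\ge r_0$, then Theorem 7 with $r=\lfloor\rho\rfloor$ gives $\log\mu\ge\rho n/8$. Otherwise Theorem 6 gives $\log\mu\ge n/15\ge\rho n/(15r_0)$.

If $\Delta<q^4$, then $\log\Delta\le4\rho$, so $q\log\Delta\le4\rho n$ and we are done. Suppose that $\Delta\ge q^4$. Put $r=\lfloor\log q\rfloor-1\ge1$ and $p=2^r$. Then
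$$r+1\le k,\qquad p+r+1\le2p\le n,\qquad3\cdot4^r\le q^2,\qquad p-1\ge q/8.$$
Theorem 1 gives $\mu\ge(\Delta/q^2)^{q/8}\ge\Delta^{q/16}$. □

In one range the leading constant is determined as well.

**Corollary 12.** *Suppose that $k\to\infty$, $2^k=o(n)$ and $k\le\Delta\le n^{O(1)}$. Then $\mu(n,k,\Delta)=2^{(1/2+o(1))kn}$.*

**Proof.** The lower bound is Theorem 7 with $r=k$. Theorem 10 gives $\log\mu\le kn/2+O(n+2^k\log n)$. Finally, $2^k\log n=k2^k+2^k\log(n/2^k)=o(kn)$. □

**Remarks.** (1) For each fixed $k\ge2$ and all $\Delta\ge2$, $n\ge\max\{k,13\}$, Theorem 11 shows that the largest coefficient has $\Theta(n+\log\Delta)$ bits in the worst case, with constants depending on $k$. The bound (2) gives $O(n\log(n\Delta))$ bits. At the other end, if $\Delta\ge\log n$, then $\lceil\log n\rceil$ integer variables already produce coefficients $(n\Delta)^{\Theta(n)}$, as the pure integer case does.

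(2) We have not determined the order of $\log\mu$ when $\Delta=o(\log q)$. For example, Theorem 6 and (2) place $\log\mu(n,n,2)$ between $\Omega(n)$ and $O(n\log n)$. By Remark (1) of Section 2, a proof of an upper bound $o(n\log n)$ would have to use the subdeterminants of intermediate order.
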